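# Updating a Truncated SVD of Sparse Matrices in Near-Quadratic Time and Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2024) maintain the Zha–Simon rank-$k$ truncated SVD of an evolving matrix in $O(z(k+s)^2+(k+s)^3)$ time per update of rank $s$ with $z$ nonzeros. Their bound counts exact real operations and needs certain $k\times k$ matrices to stay invertible. We give a deterministic data structure with worst-case update time $\tilde O(z(k+s^{(\omega-1)/2})+(k+s)^2s^{\omega-2})$, where $\omega$ is a matrix multiplication exponent. For rank-one updates, the cost falls from $O(zk^2+k^3)$ to $\tilde O(zk+k^2)$ without fast matrix multiplication. The structure uses numbers of logarithmic length and is backward stable on every update sequence, with no assumption on gaps or conditioning. Unconditional lower bounds show that its number of memory accesses, for both updates and queries, is optimal up to one logarithmic factor.

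## 1 Introduction

The rows of a truncated singular value decomposition (SVD) serve as representations of documents, users and graph nodes. When the data change, the scheme of Zha & Simon (1999) applies the change to the current rank-$k$ approximation and truncates again. A direct implementation rewrites every row of the singular vectors, however small the change.

Deng et al. (2024, Theorem 1) removed the dependence on the matrix dimensions. Two difficulties remain. Each nonzero of an update costs $k^2$ operations, and each update costs a further $k^3$. Their representation also inverts a running product of $k\times k$ matrices, which can be singular or arbitrarily ill-conditioned. This paper addresses both.

**Contributions.**

1. We give a representation of the singular vectors that never inverts a running product. Attaching a tiny private coordinate to each update vector keeps all such products polynomially bounded, so rounding errors grow only polynomially.
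2. We support the operations of Deng et al. in less time (Theorem 1). Up to logarithms, the saving is a factor $k$ for updates of constant rank, and is polynomial in $k+s$ for every $s$.
3. We prove that queries need $\Omega(k^2)$ memory accesses and rank-one updates need $\Omega(zk+k^2)$ whenever the update time is essentially independent of the dimensions and the precision (Theorem 2).

## 2 Background and Notations

We start from the factors $U_0,\Sigma_0,V_0$ of a rank-$k$ truncated SVD. Update $t$ appends rows, appends columns, or adds $D_tE_t^\top$, where $D_t$ and $E_t$ are sparse and have $s_t$ columns. Appending the columns of $D_t$ amounts to padding with zeros and adding $D_tE_t^\top$, where $E_t$ consists of new coordinate vectors. Rows are symmetric. We therefore treat only the third operation.

Put $z_t=nnz(D_t)+nnz(E_t)$. We may assume $1\le s_t\le z_t$. The index $t$ is dropped when it is clear.

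**Notations.** The current matrix is $m\times n$, $\|\cdot\|$ is the spectral norm, and $X[i]$ is row $i$ of $X$. The parameter $N$ bounds the dimensions, the number of updates, all $s_t$, and the norms of $\Sigma_0,D_t,E_t$. The target accuracy is $1/N$, so higher accuracy is obtained by enlarging $N$. We take $N$ to be a sufficiently large power of two.

The machine is a RAM with $O(\log N)$-bit words. Updates consist of $O(\log N)$-bit fixed-point numbers, and the initial factors are supplied to sufficiently many, $O(\log N)$, bits. The notation $\tilde O$ hides powers of $\log N$, so $\tilde O$ bounds also hold for bit operations.

The constant $\omega\le3$ is either $3$, in which case only classical multiplication is used, or any number above the exponent of matrix multiplication. Thus $\omega=2.38$ is admissible, and a recent preprint (OpenAI, 2026) allows every $\omega>9/4$. Finally,
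$$\kappa_t=(k+s_t)^2s_t^{\omega-2},\qquad \zeta=k+1+\sum_{j\le t}z_j .$$

### 2.1 Related Work

**Explicit factors.** Zha & Simon (1999) reduce an update to the SVD of a core of order $k+s$. For $s=1$, the secular equation (Bunch et al., 1978) and the fast multipole method (Gu & Eisenstat, 1993) allow explicit factors to be updated in $\tilde O((m+n)k)$ operations.

**Factored singular vectors.** Following Brand (2006), Deng et al. store $U=U'U''$ with $U''$ of order $k$. They implement $U\gets UT+DW$ by
$$U''\gets U''T,\qquad U'\gets U'+DW(U'')^{-1}.$$
The inverse need not exist. Take $k=1$, start from the single column $e_1$, and append $2e_2,3e_3,\dots$. Then $T=0$ at every step. Deng et al. note the conditioning issue and suggest resetting $U''$, which in general rewrites all of $U'$.

Luo et al. (2016) use similar factorizations for two other recurrences, under row insertions only. They obtain $O(zk+k^2)$ arithmetic operations per row for Frequent Directions and $O(zk+k^3)$ for Oja's rule. The order of multiplication that gives a term $zk$ is therefore known. We obtain such a bound for arbitrary modifications, with a truncation after each one, in the worst case and at logarithmic precision.

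**Other tools.** Our storage scheme adapts the logarithmic method (Bentley & Saxe, 1980) with background rebuilding (Overmars & van Leeuwen, 1981). Our core solver combines the secular equation with displacement structure (Pan, 2001). Related fast eigensolvers appear in Ou & Xia (2021) and Sobczyk (2025). Ghadiri et al. (2023) and Anand et al. (2024) bound the bit complexity of inverse maintenance in terms of condition numbers, which are unbounded here.

## 3 Methodology

Section 3.1 introduces the auxiliary coordinates, Section 3.2 describes one update, and Section 3.3 explains how the singular vectors are stored. Sections 3.4 and 3.5 state the main result and compare it with earlier bounds. Proofs are in Appendix A.

Fix
$$\theta=N^{-2},\qquad \delta=N^{-8},\qquad \eta=N^{-c_0},$$
where $c_0$ is a large constant. We write $X\approx Y$ when $\|X-Y\|\le\eta N^{O(1)}$, with an exponent that depends on neither $c_0$ nor $t$. Choosing $c_0$ last makes these errors smaller than any prescribed power of $1/N$.

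### 3.1 Auxiliary Coordinates

Update $t$ receives $s_t$ new *auxiliary* row coordinates. Let $\hat D_t$ equal $D_t$ on the ordinary coordinates, $\delta I$ on these new ones, and zero on all other auxiliary coordinates. Define $\hat E_t$ in the same way on the column side. Starting from $\hat U_0=U_0$ and $\hat V_0=V_0$, padded with zeros, the algorithm defines
$$\hat U_t=\hat U_{t-1}T_t+\hat D_tW_t,\qquad \hat V_t=\hat V_{t-1}T'_t+\hat E_tW'_t. \tag{1}$$
These matrices have at most $k$ columns. Their auxiliary rows are never stored. Put
$$T_{i,t}=T_{i+1}\cdots T_t,\qquad T_{t,t}=I,\qquad \Omega_t=\hat U_t^\top\hat U_t-I.$$
Primes denote the corresponding objects on the right side. Lemmas 1 and 3–5 apply to both sides.

**Lemma 1 (Bounded products).** *If $i\le t$ and $\|\Omega_i\|,\|\Omega_t\|\le1/2$, then $\|T_{i,t}\|\le N^{11}$.*

The reason is that the auxiliary rows of $\hat U_t$ display the coefficients of all past update vectors, scaled by $\delta$. Large coefficients therefore cannot hide by cancelling one another. This conclusion comes from near-orthogonality, and we will use it in turn to prove that near-orthogonality persists.

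### 3.2 Faster Decomposition of the Core

**Lemma 2.** *Let $\Lambda_0\in\mathbb R^{d\times d}$ be diagonal, let $Z\in\mathbb R^{d\times p}$ with $1\le p\le2d$, and let $J$ be a diagonal sign matrix. Suppose $d$, $\|\Lambda_0\|$, $\|Z\|$ and $1/\epsilon$ are $N^{O(1)}$. In $\tilde O(dp^{\omega-1})$ time one can compute a diagonal $\Lambda$ and a description of a matrix $\tilde Q$ such that, for some exactly orthogonal $Q$,*
$$\|\Lambda_0+ZJZ^\top-Q\Lambda Q^\top\|\le\epsilon,\qquad\|\tilde Q-Q\|\le\epsilon .$$
*The description has size $\tilde O(dp)$. Both $\tilde Q$ and $\tilde Q^\top$ can be applied to $q\ge p$ vectors of norm $N^{O(1)}$, to any inverse polynomial accuracy, in $\tilde O(dqp^{\omega-2})$ time. All numbers have $O(\log N)$ bits.*

**Algorithm 1: Update weights** (step $t$, input $D,E$).

1. Obtain $C\approx\hat U_{t-1}^\top D$ and $C'\approx\hat V_{t-1}^\top E$ from the stores of Section 3.3.
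2. Set $\Gamma=D^\top D+\delta^2I-C^\top C$ and $L=\begin{bmatrix}C\\ \Gamma^{1/2}\end{bmatrix}$. Define $\Gamma',L'$ from $E,C'$.
3. Let $K=\operatorname{diag}(\Sigma_{t-1},0)+LL'^\top$. Compute $K^\top K\approx Q\Lambda Q^\top$ by Lemma 2.
4. Keep the $k$ largest entries of $\Lambda$ that exceed $\theta^2$, or all such entries if there are fewer. Let $\Sigma_t$ hold their square roots in decreasing order, let $G$ hold the corresponding columns of $Q$, and let $F=KG\Sigma_t^{-1}$.
5. Let $F_2,G_2$ be the last $s$ rows of $F,G$, and let $F_1,G_1$ be the other rows. Set
$$W_t=\Gamma^{-1/2}F_2,\quad T_t=F_1-CW_t,\qquad W'_t=\Gamma'^{-1/2}G_2,\quad T'_t=G_1-C'W'_t .$$
6. Pass $(D,T_t,W_t)$ and $(E,T'_t,W'_t)$ to the stores, and return $\Sigma_t$.

The matrices $C,C',\Gamma,\Gamma',\Lambda$ are those actually computed. The other symbols denote exact real matrices, defined from these and the orthogonal $Q$. In particular, (1) holds exactly, and the machine works with approximations to its terms. The matrices $K,F,G,T_t,T'_t$ are kept in factored form.

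Call step $t$ *regular* if $\|\Sigma_{t-1}\|\le N^4$ and $\Gamma,\Gamma'\succeq\delta^2I/2$.

**Lemma 3.** *In a regular step, all matrices in Algorithm 1 have norm $N^{O(1)}$, with an absolute exponent. Lines 2–5 take $\tilde O(zs^{(\omega-1)/2}+\kappa_t)$ time. If $X$ has at most $k$ rows and columns and $\|X\|\le N^{12}$, then each of $XT_t$, $T_tX$ and $W_tX$ can be computed with error $\approx0$ in $\tilde O(\kappa_t)$ time.*

### 3.3 An Inverse-Free Extended Decomposition

Let $U_t^\circ$ and $V_t^\circ$ be the ordinary rows of $\hat U_t$ and $\hat V_t$. Partition the updates so far into blocks $\mathcal I$ of consecutive indices, and let $b(\mathcal I)$ be the last index of a block. Unrolling (1) gives
$$U_t^\circ=U_0T_{0,t}+\sum_{\mathcal I}X_{\mathcal I}\,T_{b(\mathcal I),t},\qquad X_{\mathcal I}=\sum_{j\in \mathcal I}D_jW_jT_{j,b(\mathcal I)}. \tag{2}$$
The matrix $X_{\mathcal I}$ vanishes outside the rows touched by its block. The store maintains (2) with $O(\log\zeta)$ blocks.

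**Lemma 4.** *Suppose steps $1,\dots,t$ are regular and $\|T_{i,j}\|\le N^{11}$ for all $i\le j\le t$. Then the store absorbs step $t$ in worst-case time $\tilde O(z_tk+\kappa_t)$. With error $\approx0$, it returns $U^\circ_t[i]$ in $O(k^2\log\zeta)$ time and $\hat U_t^\top D_{t+1}$ in $\tilde O(z_{t+1}k+\kappa_{t+1})$ time.*

The next lemma, together with Lemma 1, shows that these hypotheses always hold. The one after it shows that the auxiliary rows can be omitted from the output.

**Lemma 5 (Stability).** *Every step is regular, and $\Omega_t\approx0$ for all $t$.*

**Lemma 6.** *Let $P$ select the auxiliary rows. Then $\|P\hat U_t\Sigma_t\|,\ \|P\hat V_t\Sigma_t\|\le3N^{-6}$ for all $t$.*

### 3.4 Main Result

Singular values are generally irrational, and truncation is discontinuous when $\sigma_k=\sigma_{k+1}$. We therefore use the backward-error form of Definition 2 of Deng et al. Triplets with singular value zero are omitted from a truncated SVD, so it may have fewer than $k$ columns.

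**Definition 1.** Let $U_t,\Sigma_t,V_t$ be the factors reported by queries after update $t$. Let $\bar A_t$ be the result of applying update $t$ to $U_{t-1}\Sigma_{t-1}V_{t-1}^\top$. A data structure *maintains an approximate rank-$k$ truncated SVD* if, for every $t\ge1$, the reported factors are each within $1/N$ of the factors of an exact rank-$k$ truncated SVD of some matrix within $1/N$ of $\bar A_t$.

As in Deng et al., the reference is one Zha–Simon step, rather than the SVD of the untruncated data.

**Theorem 1 (Main result).** *There is a deterministic data structure, using $O(\log N)$-bit numbers and initialized in $O((m+n)k)$ time, that maintains an approximate rank-$k$ truncated SVD on every update sequence. Its worst-case times are as follows.*

- ***Add rows, Add columns, Update weights:*** *an update with $s$ vectors and $z$ nonzeros takes time*
$$\tilde O\big(z(k+s^{(\omega-1)/2})+(k+s)^2s^{\omega-2}\big)$$
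*and returns the new singular values. For $s=O(1)$ this is $\tilde O(zk+k^2)$.*
- ***Query**$(i)$: $U_t[i]$ or $V_t[i]$, together with $\Sigma_t$, is returned in $O(k^2\log\zeta)$ time.*

*A variant has query time $O(k^2+\log\zeta)$, at an additional cost of $\tilde O((z+k)k^{\omega-1})$ per update.*

### 3.5 Time Complexity Compared with Previous Methods

Table 1 omits logarithmic factors from update times. The first three rows count arithmetic operations.

**Table 1.** Cost per operation.

| Method | Update | Update, $s=1$ | Query |
|---|---|---|---|
| Zha & Simon (1999) | $(m+n)(k+s)^2+(k+s)^3$ | $(m+n)k^2$ | $k$ |
| Explicit factors, fast multipole | | $(m+n)k$ | $k$ |
| Deng et al. (2024), if the inverses exist | $z(k+s)^2+(k+s)^3$ | $zk^2+k^3$ | $k^2$ |
| Theorem 1, $\omega=3$ | $z(k+s)+(k+s)^2s$ | $zk+k^2$ | $k^2\log\zeta$ |
| Theorem 1, $\omega=2.38$ | $z(k+s^{0.69})+(k+s)^2s^{0.38}$ | $zk+k^2$ | $k^2\log\zeta$ |

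Besides logarithmic factors, the price is memory. The structure holds $O((m+n)k\log\zeta)$ words and a record of $\tilde O(z+(k+s)s)$ words for each update. The GKL and RPI variants of Deng et al. restrict the augmented space and compute a different approximation, so they are not in the table.

## 4 Lower Bounds

In the cell-probe model, computation is free and only accesses to memory words (*probes*) are counted.

**Theorem 2.** *Consider a deterministic data structure satisfying Definition 1, with $O(\log N)$-bit words and addresses and arbitrary preprocessing. Suppose its updates return the new singular values and take $N^{o(1)}$ probes whenever $k$ and the size of the update are fixed. Then, for all fixed $k\ge2$ and $z\ge1$ and infinitely many $N$:*

1. *some query takes $\Omega(k^2)$ probes;*
2. *some insertion of one column with at most $z$ nonzeros takes $\Omega(zk+k^2)$ probes.*

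*The implied constants do not depend on $k$ or $z$. Conversely, the structure of Theorem 1 can be run with $O(k^2\log\zeta)$ probes per query and $O((zk+k^2)\log\zeta)$ probes per update.*

Thus the increase in query cost from $k$ to $k^2$, which Deng et al. accept as a trade-off, is necessary. The theorem takes $N$ large relative to $k$ and $z$. It does not exclude exchanging powers of $k$ for powers of $\log N$. The proof follows the cell-counting method of Miltersen (1995); see Clifford et al. (2015) for related bounds on matrix–vector products.

## 5 Conclusion

A sparse rank-one Zha–Simon update can be performed stably in $\tilde O(zk+k^2)$ bit operations, and both terms are necessary in the cell-probe model. The results are theoretical: we have not optimized the constant in the word length or run experiments.

## References

- A. Aho, J. Hopcroft, J. Ullman. *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.
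- E. Anand, J. van den Brand, M. Ghadiri, D. Zhang. The bit complexity of dynamic algebraic formulas and their determinants. *ICALP*, 2024.
- J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.
- M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.* 415, 2006.
- J. Bunch, C. Nielsen, D. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.* 31, 1978.
- R. Clifford, A. Grønlund, K. G. Larsen. New unconditional hardness results for dynamic and online problems. *FOCS*, 2015.
- H. Deng, Y. Yang, J. Li, C. Chen, W. Jiang, S. Pu. Fast updating truncated SVD for representation learning with sparse matrices. *ICLR*, 2024. arXiv:2401.09703.
- M. Ghadiri, R. Peng, S. Vempala. The bit complexity of efficient continuous optimization. *FOCS*, 2023.
- M. Gu, S. Eisenstat. A stable and fast algorithm for updating the singular value decomposition. Yale technical report, 1993.
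- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. *NeurIPS*, 2016.
- P. B. Miltersen. On the cell probe complexity of polynomial evaluation. *Theoret. Comput. Sci.* 143, 1995.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- X. Ou, J. Xia. SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition. arXiv:2108.04209, 2021.
- M. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inform. Process. Lett.* 12, 1981.
- V. Pan. *Structured Matrices and Polynomials*. Birkhäuser, 2001.
- S. Sachdeva, N. Vishnoi. Matrix inversion is as easy as exponentiation. arXiv:1305.0526, 2013.
- A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. *ICALP*, 2025.
- H. Zha, H. Simon. On updating problems in latent semantic indexing. *SIAM J. Sci. Comput.* 21, 1999.

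## A Omitted Proofs

Products of explicit fixed-point matrices are computed exactly over the integers and then rounded, so fast multiplication adds no error of its own. All dimensions are $N^{O(1)}$, so entrywise and spectral errors differ by a factor $N^{O(1)}$.

### Proof of Lemma 1

By (1),
$$\hat U_t=\hat U_iT_{i,t}+\sum_{i<j\le t}\hat D_jW_jT_{j,t}.$$
For $j>i$, only $\hat D_j$ is nonzero on the auxiliary rows of update $j$. Those rows of $\hat U_t$ therefore equal $\delta W_jT_{j,t}$, and $\|W_jT_{j,t}\|\le2/\delta$. Since $\|\hat D_j\|\le2N$, we get $\|\hat U_iT_{i,t}\|\le2+4N^{10}$. All singular values of $\hat U_i$ are at least $1/2$, which gives the claim. ∎

### Proof of Lemma 2

Choose $\omega_0\ge 2$ so that $p\times p$ matrices can be multiplied in $\tilde O(p^{\omega_0})$ time, with $\omega_0<\omega$, or with $\omega_0=3$ if $\omega=3$.

**Cauchy-like products.** Sachdeva & Vishnoi (2013, Lemma 1.2) prove the following. For $\gamma,\rho\in(0,1]$, there are $\operatorname{polylog}(1/\gamma\rho)$ explicit positive numbers $u_l,v_l\le\operatorname{poly}(1/\gamma\rho)$ such that $\psi(\xi)=\sum_lu_le^{-v_l\xi}$ approximates $1/\xi$ on $[\gamma,1]$ with relative error $\rho$. After rescaling, $\tilde O(1)$ terms give any inverse polynomial absolute accuracy on $[\gamma,N^{O(1)}]$, for any inverse polynomial *threshold* $\gamma$.

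Put $\phi(\xi)=\psi(\xi)$ for $\xi\ge0$ and $\phi(\xi)=-\psi(-\xi)$ for $\xi<0$. For polynomially bounded $x_i,y_j\in\mathbb R$ and $g_i,h_j\in\mathbb R^p$, consider the $d\times d$ matrix
$$\mathcal C_{ij}=\langle g_i,h_j\rangle\,\phi(y_j-x_i). \tag{3}$$

To compute $\mathcal C^\top Y$, where $Y$ has $q\ge p$ columns, sort the $2d$ points, placing $x$ before $y$ at ties. Cut the list into groups of at most $p$ points, with only the last group smaller. Pairs within one group form an explicit block of order at most $p$.

For pairs with $x_i$ in an earlier group than $y_j$, fix $l$ and sweep from left to right. Maintain the $p\times q$ matrix
$$\sum_{i\text{ in earlier groups}}e^{-v_l(\xi-x_i)}g_i\,Y[i],$$
where $\xi$ is the first point of the current group. Its contribution to row $j$ is obtained by multiplying by $u_le^{-v_l(y_j-\xi)}h_j^\top$. A sweep from right to left handles the remaining pairs.

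Each group needs $\tilde O(1)$ products of a $p\times p$ matrix with a $p\times q$ matrix. The total time is $\tilde O(dqp^{\omega_0-2})$. Every exponential factor is at most one, so $O(\log N)$ bits give any inverse polynomial accuracy. The product $\mathcal CY$ is symmetric.

We will construct $\tilde Q$ as a matrix (3) plus a matrix with at most $d$ nonzeros. Write $\Lambda_0=\operatorname{diag}(x_i)$.

**The case $p=1$.** After negating if necessary, the matrix is $\Lambda_0+gg^\top$. Take a sufficiently small inverse polynomial $\gamma$. Sort the $x_i$ and move each by at most $2d\gamma$ so that their gaps are at least $2\gamma$. Raise each $|g_i|$ to at least $\gamma$. This changes the matrix by at most $\epsilon/2$.

The eigenvalues are now the zeros of
$$f(y)=1+\sum_{i\le d}\frac{g_i^2}{x_i-y}.$$
There is one zero $y_j$ in each interval $(x_j,x_{j+1})$, where $x_{d+1}=x_d+\|g\|^2+1$, and $y_d\le x_{d+1}-1$. The orthogonal eigenvector matrix is
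$$Q_{ij}=g_i\,f'(y_j)^{-1/2}/(y_j-x_i).$$
If $|y_j-x_i|<\gamma$, the other poles are at distance at least $\gamma$, so $\gamma^2/|y_j-x_i|\le1+\|g\|^2/\gamma$. Hence every zero is at least $\gamma'=\gamma^3/(1+\|g\|^2)$ from every pole.

At points of $[x_1,x_{d+1}]$ that are at least $\gamma'/2$ from the poles, $f'$, $1/f'$ and $|f''|$ are $N^{O(1)}$. One product with a matrix (3) evaluates $f$ at $d$ such points in $\tilde O(d)$ time.

Bisect all intervals $[x_j+\gamma',x_{j+1}-\gamma']$ simultaneously. If the evaluation error is $\rho$, a sign can be misjudged only within $\rho N^{O(1)}$ of the zero, so the zero stays within that distance of the current interval. Thus $O(\log N)$ rounds find all $y_j$ to any inverse polynomial accuracy. Difference quotients then give the $f'(y_j)$. Substituting these values gives $\tilde Q$ in the form (3), with threshold $\gamma'/2$.

**The general case.** Fix a constant depth $h_0$ and let $b=\lceil p^{1/h_0}\rceil$. We solve instances with at most $b^h$ columns by induction on $h\le h_0$.

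Separate the $x_i$ by $2\gamma$ as above, changing the matrix by at most $\epsilon/2$. Let $\rho$ be a much smaller inverse polynomial. Split $Z$ into at most $b$ groups $Z_a$ of at most $b^{h-1}$ columns.

Maintain an approximation to $(Q_1\cdots Q_{a-1})^\top[Z,\mathbf1]$, where $\mathbf1$ is the all-ones vector. At stage $a$, recurse with accuracy $\rho$ on $\Lambda_{a-1}$ and the transformed columns of $Z_a$. This gives $\Lambda_a$ and $\tilde Q_a$. Apply $\tilde Q_a^\top$ to the maintained array.

Each $\tilde Q_a$ is within $\rho$ of an orthogonal $Q_a$. The errors over all stages therefore total $\rho N^{O(1)}$, with an exponent independent of $\rho$. Let $Q$ be the product of the $Q_a$, and let $\Lambda=\operatorname{diag}(y_j)$ be the last diagonal matrix. Up to that error, we know $Q^\top Z$ and $Q^\top\mathbf1$, and $(\Lambda_0+ZJZ^\top)Q=Q\Lambda$. Entrywise, the last relation reads
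$$(y_j-x_i)Q_{ij}=Z[i]\,J\,(Q^\top Z)[j]^\top+O(\rho N^{O(1)}).$$

For each $j$, all indices $i$ except possibly the one with $x_i$ nearest to $y_j$ satisfy $|y_j-x_i|\ge\gamma$. A matrix $\mathcal C$ of the form (3) therefore matches $Q$ within $\rho N^{O(1)}/\gamma$, except at one known position in each column. Add $(Q^\top\mathbf1)_j-(\mathcal C^\top\mathbf1)_j$ at that position. The column sum and all other entries are then accurate, so this entry is accurate too. For small enough $\rho$, the resulting $\tilde Q$ is within $\epsilon$ of $Q$.

The depth is constant, so all required accuracies are inverse polynomial. The running times satisfy $\mathsf t_0=\tilde O(d)$ and
$$\mathsf t_h\le b\,\mathsf t_{h-1}+\tilde O\big(b\cdot d\,b^h\,b^{(h-1)(\omega_0-2)}\big).$$
Hence $\mathsf t_{h_0}=\tilde O(dp^{\omega_0-1+(3-\omega_0)/h_0})$. This is $\tilde O(dp^{\omega-1})$ for large enough $h_0$. ∎

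### Proof of Lemma 3

We have $L^\top L=D^\top D+\delta^2I$, so $\|C\|^2\le\|L\|^2\le N^2+1$. The norm bounds follow from regularity and $\Sigma_t\succeq\theta I$.

To form $D^\top D$, treat rows with at most $s^{(\omega-1)/2}$ nonzeros by outer products. Multiply the at most $z/s^{(\omega-1)/2}$ other rows as a dense matrix. The cost is $\tilde O(zs^{(\omega-1)/2}+s^\omega)$.

The identity
$$XY^\top+YX^\top=(X/2+Y)(X/2+Y)^\top-(X/2-Y)(X/2-Y)^\top$$
puts both required eigenproblems in the form of Lemma 2, with $p=2s$. We use accuracy $\epsilon=\eta$.

- Taking $X=\Gamma/2$ and $Y=I$ diagonalizes $\Gamma$. This gives $\Gamma^{\pm1/2}$ with error $\approx0$, because these functions are $N^{O(1)}$-Lipschitz on matrices $\succeq\delta^2I/4$.
- With $\bar\Sigma=\operatorname{diag}(\Sigma_{t-1},0)$ and $X=\bar\Sigma L+\frac12L'(L^\top L)$, we have $K^\top K=\bar\Sigma^2+XL'^\top+L'X^\top$.

Finally, $T_t$ and $W_t$ are built by $O(1)$ sums and products. The factors are $Q$, diagonal matrices, coordinate selections, and explicit matrices with one dimension $s$ and the other at most $k+s$. Each factor is known with error $\approx0$. Each factor, or its transpose, can be applied to $O(k+s)$ vectors in $\tilde O(\kappa_t)$ time. ∎

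### Proof of Lemma 4

**Blocks.** Give update $j$ an integer weight $w_j=\Theta(z_jk+\kappa_j)$. Put $c_j=w_1+\dots+w_j$, and place update $j$ at the point $c_j-w_j$. A level-$\ell$ interval has the form $[a2^\ell,(a+1)2^\ell)$. Its block consists of the updates placed in it. Empty blocks are ignored.

Update $b$ *closes* the level-$\ell$ interval containing its point if the right end of that interval is at most $c_b$. It is then the last update of the block, whose total weight is at most $2^\ell+w_b$. An update closes at most one interval per level.

When a block $\mathcal I$ closes, we begin maintaining $T_{b,t}$, multiplying it by each later $T_t$. We also start a job that builds $X_{\mathcal I}$. The job sets $\Pi=I$ and $X_{\mathcal I}=0$, and runs through $j\in\mathcal I$ in decreasing order:
$$X_{\mathcal I}\gets X_{\mathcal I}+D_j(W_j\Pi),\qquad\Pi\gets T_j\Pi .$$
Rows of $X_{\mathcal I}$ are held in a direct-address table with constant-time initialization (Aho et al., 1974, Exercise 2.12). By Lemma 3, the job costs $\tilde O(2^\ell+w_b)$.

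During each update $t\ge b$, run the job for $\tilde O(w_t)$ steps, at a rate that finishes it once
$$w_b+\dots+w_t\ge\max(2^\ell,w_b).$$
A level-$0$ job thus finishes immediately. Any other job finishes by the time $c_t$ is at least $2^\ell$ past the right end of its interval.

Discard a level-$\ell$ block once the left end of its interval is at most $c_t-4\cdot2^\ell$. Only $O(1)$ blocks remain per level, and there are $O(\log c_t)=O(\log\zeta)$ levels. We also maintain $T_{0,t}$. The worst-case time per update is $\tilde O(w_t)$.

**The partition.** Put $x_0=c_t$ and $x_\ell=2^\ell\max(0,\lfloor c_t/2^\ell\rfloor-1)$ for $\ell\ge1$. This sequence is nonincreasing and reaches zero. Each $[x_{\ell+1},x_\ell)$ is a union of at most three level-$\ell$ intervals. Their jobs have finished, by the choice of $x_\ell$. They have not been discarded, since $x_{\ell+1}>c_t-4\cdot2^\ell$. These intervals partition $[0,c_t)$ and give (2).

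A row of (2) costs $O(k^2)$ per block. The product $\hat U_t^\top D_{t+1}$ is a sum of terms $T_{b,t}^\top(X_{\mathcal I}^\top D_{t+1})$ and one such term for $U_0$. Each costs $\tilde O(z_{t+1}k+\kappa_{t+1})$.

**Errors.** If the multiplication by $T_j$ introduces error $\mathcal E_j$, the total error in the stored $T_{b,t}$ is $\sum_{b<j\le t}\mathcal E_jT_{j,t}$. Likewise, the error in $\Pi$ is a sum of at most $N$ local errors, each multiplied on the left by some $T_{i,j}$. Inductively, all operands have norm at most $N^{11}+1$. Lemma 3 therefore applies to every multiplication, and both sums are $\approx0$. Hence the $X_{\mathcal I}$ and the answers have error $\approx0$. ∎

### Proof of Lemma 5

We use induction on $t$. The hypothesis is that all earlier steps are regular and that $\|\Omega_j\|,\|\Omega'_j\|\le N^{-20}$ for $j<t$. Initially $\Omega_0=\Omega_0'=0$.

Lemmas 1 and 4 give $C\approx\hat U_{t-1}^\top D$. Therefore
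$$\Gamma\approx D^\top(I-\hat U_{t-1}\hat U_{t-1}^\top)D+\delta^2I\succeq(\delta^2-N^{-18})I,$$
and $\Gamma\succeq\delta^2I/2$. The same holds for $\Gamma'$. Each earlier step satisfies $\|\Sigma_j\|\le\|K\|+1\le\|\Sigma_{j-1}\|+N^2+2$, so $\|\Sigma_{t-1}\|\le N^4$. Thus step $t$ is regular.

Define
$$\Phi=\begin{bmatrix}I&-C\Gamma^{-1/2}\\0&\Gamma^{-1/2}\end{bmatrix},\qquad B=[\hat U_{t-1},\ \hat D]\,\Phi ,$$
and define $B'$ likewise. Since $\Phi L=\begin{bmatrix}0\\I\end{bmatrix}$ and $\Phi F=\begin{bmatrix}T_t\\W_t\end{bmatrix}$, the following identities are exact:
$$\hat D=BL,\qquad\hat U_t=BF,\qquad \hat V_t=B'G,\qquad\hat U_{t-1}\Sigma_{t-1}\hat V_{t-1}^\top+\hat D\hat E^\top=BKB'^\top. \tag{4}$$
By the definition of $\Gamma$,
$$\Phi^\top\begin{bmatrix}I&C\\C^\top&D^\top D+\delta^2I\end{bmatrix}\Phi=I.$$
Also $\hat U_{t-1}^\top\hat D=\hat U_{t-1}^\top D\approx C$. Hence
$$B^\top B\approx I+\Phi^\top\operatorname{diag}(\Omega_{t-1},0)\,\Phi. \tag{5}$$
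From $K^\top KG\approx G\Sigma_t^2$ and $\Sigma_t\succeq\theta I$, we get
$$G^\top G=I,\qquad F^\top F\approx I,\qquad K^\top F\approx G\Sigma_t. \tag{6}$$

Multiplying (5) by $F^\top$ and $F$ gives
$$\Omega_t=T_t^\top\Omega_{t-1}T_t+\Xi_t,\qquad \Xi_t\approx0.$$
The exponent in the bound on $\Xi_t$ was derived only from the fixed thresholds in the induction hypothesis. It therefore does not grow with $t$. Unrolling,
$$\Omega_t=\sum_{j=1}^tT_{j,t}^\top\,\Xi_j\,T_{j,t}.$$
For $j<t$, Lemmas 1 and 3 give $\|T_{j,t}\|\le\|T_{j,t-1}\|\,\|T_t\|=N^{O(1)}$, again with an absolute exponent. So $\Omega_t\approx0$, and $\|\Omega_t\|\le N^{-20}$ for large enough $c_0$. The right side is identical, with $G$ in place of $F$. This closes the induction.

By (5), we also obtain
$$B^\top B\approx I,\qquad B'^\top B'\approx I. \tag{7}$$
∎

### Proof of Lemma 6

By (4) and the definition of $F$,
$$\hat U_t\Sigma_t=BKG=\big([\hat U_{t-1}\Sigma_{t-1},\,0]+\hat DL'^\top\big)G.$$
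Here $\|G\|\le1$, $\|P\hat D\|=\delta$ and $\|L'\|\le2N$. So $\|P\hat U_t\Sigma_t\|$ increases by at most $2N\delta$ per step.

By (6),
$$\hat V_t\Sigma_t\approx B'K^\top F=\big([\hat V_{t-1}\Sigma_{t-1},\,0]+\hat EL^\top\big)F,$$
and $\|F\|\le1+\eta N^{O(1)}$. So $\|P\hat V_t\Sigma_t\|$ increases by at most $2N\delta+\eta N^{O(1)}$ per step. Both quantities start at zero, and there are at most $N$ steps. ∎

### Proof of Theorem 1

**Correctness.** Let $\beta^2$ be the maximum of $\theta^2$ and the discarded entries of $\Lambda$. Then $\Sigma_t\succeq\beta I$, and $\beta=\theta$ if fewer than $k$ values are kept. Let
$$\hat\Delta=BK(I-GG^\top)B'^\top=BKB'^\top-\hat U_t\Sigma_t\hat V_t^\top .$$
From $K^\top K\approx Q\Lambda Q^\top$, (6) and (7),
$$\|\hat\Delta\|\le\beta+\eta N^{O(1)},\qquad\hat U_t^\top\hat\Delta\approx0,\qquad\hat\Delta\hat V_t\approx0 .$$

Lemma 6 gives $\|P\hat U_t\|,\|P\hat V_t\|\le3N^{-6}/\beta\le3N^{-4}$. Let $\Delta$ be the ordinary block of $\hat\Delta$. Deleting the auxiliary coordinates yields
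$$\|U_t^{\circ\top}\Delta\|,\ \|\Delta V_t^\circ\|=O(N^{-6}),\qquad\|U_t^{\circ\top}U_t^\circ-I\|,\ \|V_t^{\circ\top}V_t^\circ-I\|=O(N^{-8}).$$
The orthonormal polar factors $U^*,V^*$ of $U^\circ_t,V^\circ_t$ are therefore within $O(N^{-8})$ of them. By Lemma 4, they are also within $O(N^{-8})$ of the reported factors.

By (4) and Lemma 4, the ordinary block of $BKB'^\top$ is $\approx\bar A_t$. Put $\Delta^*=(I-U^*U^{*\top})\Delta(I-V^*V^{*\top})$. Since $\|\Sigma_t\|,\|\Delta\|=O(N^4)$,
$$\|\bar A_t-U^*\Sigma_tV^{*\top}-\Delta^*\|=O(N^{-4}).$$

If $k$ values are kept, scale $\Delta^*$ down to norm $\beta$ when it exceeds $\beta$. If fewer are kept, replace $\Delta^*$ by zero. Either change has norm $O(N^{-2})$. Now $\Delta^*$ is orthogonal to $U^*$ on the left and to $V^*$ on the right, and its norm is at most every kept singular value. Hence $(U^*,\Sigma_t,V^*)$ is an exact rank-$k$ truncated SVD of $U^*\Sigma_tV^{*\top}+\Delta^*$. This matrix is within $1/N$ of $\bar A_t$, as required.

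**Time.** By Lemmas 1 and 5, Lemmas 3 and 4 apply at every step. The query time is given by Lemma 4, and the update costs are added up in Appendix B.

**The variant.** After update $j$, also evaluate (2) on the at most $z_j$ rows that it touches, and record the results. This costs $\tilde O((z_j+k)k^{\omega-1})$. Add $(z_j+k)k^{\omega-1}$ to $w_j$.

Each job now builds a second table, holding $U^\circ_b[i]$ for every row $i$ touched by its block. That row equals $U_j^\circ[i]\,T_{j,b}$, where $j$ is the last update in the block touching $i$. The backward pass computes these rows with one more matrix product per update, within the enlarged weight and with error $\approx0$.

A query finds the latest block of the partition that touches $i$, in $O(\log\zeta)$ time. It returns $U_b^\circ[i]\,T_{b,t}$, or $U_0[i]\,T_{0,t}$ if there is no such block, in $O(k^2)$ further time. ∎

### Proof of Theorem 2

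**A counting bound.** Let $\{f_H\}_{H\in\mathcal H}$ be functions on a finite set, any two of which agree on at most a fraction $\alpha$ of it. Suppose each $H$ has a memory state that differs from one common state in at most $u$ cells. Cells and addresses have $w$ bits. Suppose one deterministic procedure computes $f_H(x)$ from $x$ with at most $\tau$ probes to the state of $H$. Put $\lambda=(u+1)^{-\tau}$. We claim that
$$\alpha\le\lambda^2/2\quad\Longrightarrow\quad|\mathcal H|\le(2/\lambda)(2^{2w}+1)^\tau. \tag{8}$$

For each $H$, at least a fraction $\lambda$ of the inputs probe the same set of changed cells. Patch the common state with the contents of just those cells. The procedure then computes $f_H$ correctly on those inputs. There are at most $(2^{2w}+1)^\tau$ possible patches.

Suppose $r$ members of $\mathcal H$ share a patch. Their input sets have total density $\sigma\ge r\lambda$, and pairwise intersections of density at most $\alpha$. Cauchy–Schwarz, applied to the sum of their indicator functions, gives
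$$\sigma^2\le\sigma+r^2\alpha\le\sigma+\sigma^2/2.$$
Hence $r\le2/\lambda$, which proves (8).

**The functions.** For fixed $1\le h<g$ and large $q$, put $M=(2q+1)^g$. For $H\in\{1,\dots,M\}^{h\times(g-h)}$, define
$$R_H=[I_h,\ H],\qquad f_H(x)=\|R_Hx\|^2,\qquad x\in\{-q,\dots,q\}^g .$$
These are distinct integer quadratic polynomials. By the Schwartz–Zippel lemma we may take $\alpha=2/(2q+1)$.

Below, $N=M^{\Theta(1)}$ with absolute constants. The state of $H$ arises from a common initial state by one update of fixed size, so $u=N^{o(1)}=q^{o(1)}$. If $\tau\le g^2$, the hypothesis of (8) holds for large $q$. Taking logarithms gives $h(g-h)\log M=O(\tau\log N)$. In either case,
$$\tau=\Omega(h(g-h)). \tag{9}$$

**Two instances.** Let $\nu$ be small. In each instance, $\Pi$ denotes the orthogonal projector onto the column space of the matrix $A$ obtained after the update.

(a) Take $g=k$ and $h=\lfloor k/2\rfloor$. Let $X$ have all the vectors $x^\top$ as rows. By symmetry, $X^\top X=\chi I$ with $1\le\chi\le M^3$. Start from $X/\sqrt\chi$ and append the rows $\nu R_H$. If $i$ is the index of $x$, then
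$$\chi\,\Pi_{ii}=x^\top(I+\nu^2R_H^\top R_H)^{-1}x=\|x\|^2-\nu^2f_H(x)+O(\nu^4M^{O(1)}).$$

(b) For $z\ge2k$, take $g=z$ and $h=k$. Start from $I_k$ and append the rows $\nu R_H^\top$. For $a=(0,x)$,
$$a^\top\Pi a=\nu^2x^\top R_H^\top(I+\nu^2R_HR_H^\top)^{-1}R_Hx=\nu^2f_H(x)+O(\nu^4M^{O(1)}).$$

In both instances, $A$ has $k$ columns and $\sigma_k(A)\ge1$.

**Recovering $f_H$.** In (a), a query gives $\|U_1[i]\|^2=\Pi_{ii}+O(1/N)$.

Alternatively, append a column $\mu a$ with $\|a\|\le M$. Let $\sigma_j$ and $\bar\sigma_j$ be the singular values of $A$ and $[A,\mu a]$. Then
$$\prod_{j\le k+1}\bar\sigma_j^2=\mu^2\|(I-\Pi)a\|^2\prod_{j\le k}\sigma_j^2,\qquad\sigma_j^2\le\bar\sigma_j^2\le\sigma_j^2+\mu^2\|a\|^2\quad(j\le k).$$
Thus $\bar\sigma_{k+1}^2=\mu^2\|(I-\Pi)a\|^2+O(\mu^4M^{O(1)})$, and
$$\sum_{j\le k}\bar\sigma_j^2-\|A\|_F^2=\mu^2\,a^\top\Pi a+O(\mu^4M^{O(1)}).$$
Store $\|A\|_F^2$ in $O(1)$ extra cells. By Definition 1 and Weyl's inequality, the singular values returned by the insertion determine the left side within $M^{O(1)}/N$.

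Choose $\nu$, then $\mu$, then $1/N$ to be sufficiently small fixed powers of $1/M$, rounded to powers of two. Rounding then recovers the integer $f_H(x)$ from any one of the following:

- a query in (a);
- an insertion with $a=e_i$ in (a);
- an insertion with $a=(0,x)$ in (b).

By (9), these need $\Omega(k^2)$, $\Omega(k^2)$ and $\Omega(zk)$ probes, respectively. The $O(1)$ extra probes do not matter, since each operation needs at least one probe. For $z<2k$, the second bound already gives $\Omega(zk+k^2)$.

**The converse.** Since computation is free, record $T_t$ and $W_t$ explicitly and use the weights $w_t=z_tk+k^2$ in Lemma 4. Resuming a job, or multiplying two matrices of order at most $k$, costs $O(k^2)$ probes. Processing one nonzero of some $D_j$ costs $O(k)$ further probes. Line 1 of Algorithm 1 costs $O(zk+k^2)$ probes per block. There are $O(\log\zeta)$ blocks and jobs, which gives the stated bounds. ∎

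## B Time Complexity Analysis

**Table 2.** Worst-case cost of Algorithm 1, with $\tilde O$ omitted.

| Lines | Cost | Source |
|---|---|---|
| 1 | $zk+(k+s)^2s^{\omega-2}$ | Lemma 4 |
| 2–5 | $zs^{(\omega-1)/2}+(k+s)^2s^{\omega-2}$ | Lemma 3 |
| 6 | $zk+(k+s)^2s^{\omega-2}$ | Lemma 4 |
| Overall | $z(k+s^{(\omega-1)/2})+(k+s)^2s^{\omega-2}$ | |
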